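# The Recovery Threshold of Deviance Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deviance matrix factorization (DMF) replaces the squared error loss of the singular value decomposition (SVD) by an exponential family deviance. We ask whether its global optimum, with the family, link and rank all correct, finds every factor that the SVD finds. For rank-one binary data with the logit or probit link it does not, and we determine exactly when it does. The DMF has a discontinuous transition at an explicit signal strength, 3.24 times the SVD threshold for square matrices and unboundedly larger for tall ones. Below it, every near-optimal fit is localized and asymptotically orthogonal to the truth. Above it, every such fit agrees with the truncated SVD. For nearly square binomial matrices, two trials per entry already close the gap. The proofs rest on a sharp inequality that limits how well one score can both fit a few columns and correlate with the rest.

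## 1 Introduction

By the Eckart–Young theorem, the truncated SVD is the best low rank approximation of a matrix in squared error. Random matrix theory says exactly when it is informative: the leading singular vectors correlate with a planted factor once its strength passes the Baik–Ben Arous–Péché threshold [3, 4, 5].

For binary or count data, squared error is not the natural loss. Building on exponential family PCA [2], Wang and Carvalho [1] factor an $n$-by-$p$ matrix $X$ by solving

$$\min_{\Lambda,V}\ \mathcal L(X,\Lambda V^\top),\tag{1}$$

where $\mathcal L$ is the half-deviance for a chosen family, link and entry weights. They put no bound on the factors, and they argue for consistency under conditions that include a diverging signal. Since (1) is maximum likelihood, one expects it to do at least as well as the SVD. This raises a question: *how strong must a factor be for the DMF to find it?*

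### 1.1 Related Work: Likelihood in Spiked Models

The closest work is that of Grant, Jagannath and Ko [8], which builds on [6, 7]. They determine the limiting maximum likelihood in symmetric rank-one models when the fitted entries are $x_ix_j/\sqrt N$, with each $x_i$ in a fixed compact set. The answer is then that of a Gaussian model. Guarantees for one-bit matrix completion also bound the fitted entries [9, 10]. These results do not cover (1), and we show that the Gaussian prediction for its threshold is false. Overfitting by unconstrained logistic PCA has been observed empirically [11], but we know of no published threshold for it.

For logistic regression, Chardon, Pathak and Zhivotovskiy [12] find the order of the worst-case likelihood ratio over all designs, which is constant in dimension one. We need a sharp constant in dimension one, jointly with the correlation to an external field.

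Several ingredients are borrowed. The localized fit below is a Guttman scale [13], and its value reflects Cover's count of two patterns per weight [14]. Separating large coordinates from small ones is used for sub-Gaussian matrices in [15]. Our Gaussian comparison follows its use for cone-constrained PCA in [16], and the smoothed Lindeberg argument is Chatterjee's [17].

### 1.2 Our Contributions

- For binary data we find the exact recovery threshold of the rank-one DMF at every aspect ratio, and the limiting deviance at every signal strength.
- We describe all near-optimal fits on both sides of the threshold. For square matrices, the squared cosine with the truth jumps from $0$ to $0.69$.
- For binomial data with at least two trials and $0.72\le p/n\le 1$, we show that the DMF attains the SVD threshold.
- The results hold for a class of links that contains the logit and the probit, with the same constants.

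### 1.3 Organization of the Paper

Section 2 sets up the model. Section 3 splits a fit into blocks and states the main inequalities. Section 4 gives the thresholds, and Section 5 concludes. All proofs are in the Appendix.

## 2 Deviance Matrix Factorization

Let $N=n+p\to\infty$ with $n/N\to\alpha\in[1/2,1)$, and put $\bar\alpha=1-\alpha$. Fix a signal strength $\lambda\ge0$ and a number of trials $w\ge1$, which is the entry weight of [1]. The true linear predictor is

$$\eta^0=\sqrt{\frac{\lambda N}{wnp}}\;ab^\top,\qquad a\in\mathbb R^n,\ b\in\mathbb R^p .$$

Given $a$ and $b$, the signs $y_{ijr}$, $r\le w$, are independent with $P(y_{ijr}=1)=g^{-1}(\eta^0_{ij})$. The entry $X_{ij}$ is the proportion of positive signs, and $Y_{ij}=w^{-1/2}\sum_r y_{ijr}$ is its standardized version.

Let $\ell(x)=\log\{2g^{-1}(x)\}$. For a symmetric link, the gain of a fit $\eta$ and the largest reduction in deviance are

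$$\mathcal G(\eta)=\mathcal L(X,0)-\mathcal L(X,\eta)=\sum_{i,j,r}\ell(y_{ijr}\eta_{ij}),\qquad \Delta=2\sup_{\operatorname{rank}\eta\le1}\mathcal G(\eta).$$

The supremum need not be attained. We call $\hat\eta=\hat\Lambda\hat V^\top$ a *DMF fit* if $2\mathcal G(\hat\eta)\ge\Delta-o_P(N)$. This includes every solution of (1) at rank one.

We write $|\cdot|$ for the Euclidean norm and "whp" for "with probability tending to one". Constants $C$ do not depend on $N$.

### 2.1 Conditions

Let $[x]$ be $x$ clipped to $[-1,1]$, let $\chi(x)=\int_0^x[t]\,dt$ be the Huber function, and let $\omega(x)=x-\chi(x)$. Then $\omega$ is concave, nondecreasing and 2-Lipschitz, and it equals $1/2$ on $[1,\infty)$. Put $c=2\log2$.

- **C1.** The entries of $a$ and $b$ are i.i.d. and symmetric, with variance one and $\mathbb Ee^{ta_1}\le e^{t^2/2}$ for all $t$.
- **C2.** The function $g^{-1}$ is an increasing bijection from $\mathbb R$ to $(0,1)$ with $g^{-1}(-x)=1-g^{-1}(x)$. It is $C^3$ near $0$, with derivative $1/2$ at $0$.
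- **C3.** For all $x$, $\ell(x)\le c\,\omega(x/c)$.

**Remark 2.1.** C1 covers Gaussian factors and random signs, the latter giving a bipartite network with two communities. The value $1/2$ in C2 is only a normalization, since rescaling the link does not change the set of fitted means. The logit and probit links satisfy C3 (Appendix A.1).

### 2.2 The SVD Benchmark

Put $\lambda_{\rm svd}=\sqrt{\alpha\bar\alpha}$ and

$$s(\lambda)=\begin{cases}1+2\sqrt{\alpha\bar\alpha},&\lambda\le\lambda_{\rm svd},\\ 1+\lambda+\alpha\bar\alpha/\lambda,&\lambda\ge\lambda_{\rm svd}.\end{cases}$$

Let $W$ be independent of $a,b$, with i.i.d. standardized entries having all moments finite. By [5, Theorems 2.2 and 2.3] (see also [4]), the singular values and leading singular vectors of $\sqrt w\,\eta^0+W$ satisfy, in probability,

$$\sigma_1^2/N\to s(\lambda),\qquad \sigma_2^2/N\le s(0)+o(1),\tag{2}$$

and, if $\lambda>\lambda_{\rm svd}$,

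$$\cos^2(u_1,a)\to\frac{\lambda^2-\alpha\bar\alpha}{\lambda(\lambda+\alpha)},\qquad \cos^2(v_1,b)\to\frac{\lambda^2-\alpha\bar\alpha}{\lambda(\lambda+\bar\alpha)}.\tag{3}$$

The same holds for $Y$ (Appendix A.1). We write $\eta_{\rm svd}$ for the rank-one truncation of $Y/\sqrt w$.

## 3 Decomposition

### 3.1 Heavy and Light Blocks

Let $k=\lceil N^{0.9}\rceil$, $\varepsilon=N^{-0.39}$ and $t_N=N^{0.505}$. Let $\mathcal S$ be the set of triples $(t,u,v)$ with

$$|u|=|v|=1,\qquad 0\le t\le t_N,\qquad t\|u\|_\infty\|v\|_\infty\le\varepsilon.$$

By C2, $\ell(x)=x-x^2/2+O(|x|^3)$. Hence, uniformly on $\mathcal S$,

$$\mathcal G(tuv^\top/\sqrt w)=Q(t,u,v)+O(N^{0.62}),\qquad Q(t,u,v)=t\,u^\top Yv-t^2/2.\tag{4}$$

For sets $I$ of $k$ rows and $J$ of $k$ columns, let $\mathcal S_{IJ}$ consist of the triples with $u_I=0$ and $v_J=0$. Define

$$A_J(u)=c\sup_{z\in\mathbb R^J}\sum_{i}\sum_{j\in J}\sum_r\omega(y_{ijr}u_iz_j)\ \ge0,$$

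and define $B_I(v)$ in the same way with rows and columns exchanged.

Given $\eta=\Lambda V^\top$, take $I$ and $J$ to index the $k$ largest coordinates of $\Lambda$ and $V$ in absolute value. Let $u$ and $v$ be the unit vectors along $\Lambda_{I^c}$ and $V_{J^c}$, extended by zeros and chosen arbitrarily if those parts vanish. Put $t=\sqrt w\,|\Lambda_{I^c}||V_{J^c}|$. Let $\mathcal G_{\rm col}$ and $\mathcal G_{\rm row}$ be the gains on the blocks $I^c\times J$ and $I\times J^c$. By C3, $\mathcal G_{\rm col}\le A_J(u)$ and $\mathcal G_{\rm row}\le B_I(v)$.

**Lemma 3.1.** Whp, every rank-one $\eta$ with $\mathcal G(\eta)\ge0$ has $(t,u,v)\in\mathcal S_{IJ}$ and

$$\mathcal G(\eta)\le Q(t,u,v)+\mathcal G_{\rm col}+\mathcal G_{\rm row}+o(N).$$

### 3.2 The Trade-off Between Blocks

The same scores $u_i$ must serve the heavy columns and the light block. The next inequality quantifies the conflict. Put $\beta=1/2$ if $w=1$ and $\beta=3/4$ if $w\ge2$. Put $d=c/\beta$, which is $4\log2$ or $\frac83\log 2$ respectively.

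**Proposition 3.2.** Let $y_{jr}$, $j\le k$, $r\le w$, be independent fair signs, where $k$ is arbitrary. Let $\xi$ be independent of them, symmetric, of variance one, with $\mathbb Ee^{t\xi}\le e^{t^2/2}$ for all $t$. For every $z\in\mathbb R^{k+1}$,

$$f_z=\sup_{U\in\mathbb R}\Big\{\sum_{j,r}\omega(y_{jr}z_jU)+z_0\xi U-\frac\beta2z_0^2U^2\Big\}\quad\text{satisfies}\quad \mathbb Ef_z\le\frac1{2\beta}.$$

**Remark 3.1.** Equality holds when only $z_0$ is nonzero. For $w\le2$ it is also approached at the opposite extreme, with $z_0=0$ and a long, rapidly decreasing sequence $z_1,z_2,\dots$. This tightness at both ends is what makes the binary threshold explicit.

For $\lambda\ge\lambda_{\rm svd}$, let $\nu(\lambda)=1+\lambda/\alpha$ if $\lambda\le\alpha$, and $\nu(\lambda)=s(\lambda)$ if $\lambda\ge\alpha$.

**Proposition 3.3.** Fix $\lambda'\ge\max\{\lambda,\lambda_{\rm svd}\}$ and put $\theta=\nu(\lambda')/d$. Whp, uniformly over $I$, $J$ and $(t,u,v)\in\mathcal S_{IJ}$,

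$$2A_J(u)\le dn+o(N),\qquad 2B_I(v)\le dp+o(N),\tag{5}$$

$$\theta\{A_J(u)+B_I(v)\}+Q(t,u,v)\le s(\lambda')N/2+o(N).\tag{6}$$

Two kinds of fit give lower bounds.

**Proposition 3.4.** For every $w$, $\Delta\ge s(\lambda)N-o_P(N)$. If $w\le2$, then also $\Delta\ge dN-o_P(N)$.

## 4 Theoretical Guarantees

### 4.1 Binary Data

Let $\lambda_{\rm dmf}$ be the solution of $s(\lambda)=4\log2$, that is,

$$\lambda_{\rm dmf}=\tfrac12\Big\{4\log2-1+\sqrt{(4\log2-1)^2-4\alpha\bar\alpha}\Big\}.$$

**Theorem 4.1.** Let $w=1$ and assume C1–C3. Then

$$\Delta/N\to\max\{4\log2,\ s(\lambda)\}\quad\text{in probability,}$$

and every DMF fit behaves as follows.

1. If $\lambda<\lambda_{\rm dmf}$, then all but a fraction $o_P(1)$ of $|\hat\Lambda|^2$ lies on $\lceil N^{0.9}\rceil$ coordinates, and the same holds for $\hat V$. Moreover $\cos(\hat\Lambda,a)\to0$ and $\cos(\hat V,b)\to0$ in probability.
2. If $\lambda>\lambda_{\rm dmf}$, then $\|\hat\eta-\eta_{\rm svd}\|_F=o_P(\sqrt N)$. In particular, $\hat\Lambda$ and $\hat V$ have the limiting cosines (3).

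**Remark 4.1.** For $\lambda_{\rm svd}<\lambda<\lambda_{\rm dmf}$, the Gaussian loss finds the factor and the correct likelihood does not. The true singular value diverges throughout this window, as condition C1 of [1] requires. So that condition alone does not even guarantee a correlation with the truth.

### 4.2 Binomial Data

**Theorem 4.2.** Let $w\ge2$ and assume C1–C3. If

$$\lambda>\max\big\{\lambda_{\rm svd},\ (\tfrac83\log2-1)\alpha\big\},\tag{7}$$

then $\Delta/N\to s(\lambda)$ in probability, and every DMF fit satisfies conclusion 2 of Theorem 4.1. If $\lim p/n\ge0.72$, then (7) is just $\lambda>\lambda_{\rm svd}$.

**Remark 4.2.** For $w=2$ the constant in (7) cannot be improved. By Proposition 3.4, $\Delta/N\to s(\lambda)$ fails whenever $s(\lambda)<\frac83\log2$, and $s(\lambda)\to1+\lambda$ as $\alpha\to1$.

Table 1 evaluates the formulas.

*Table 1. Thresholds for the signal strength $\lambda$.*

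| $p/n$ | $\lambda_{\rm svd}$ | $\lambda_{\rm dmf}$ for $w=1$ | Jump of $\cos^2(\hat V,b)$ | Bound (7) for $w\ge2$ |
|---|---|---|---|---|
| 1 | 0.500 | 1.618 | 0.69 | 0.500 |
| 1/4 | 0.400 | 1.677 | 0.84 | 0.679 |
| 1/50 | 0.139 | 1.762 | 0.98 | 0.832 |

## 5 Conclusion

On binary data, the global optimum of the deviance prefers a localized fit of the noise until the factor is well above the SVD threshold. It then switches abruptly to the SVD. On nearly square matrices, a second trial per entry removes this effect.

Our results concern rank one, success probabilities near $1/2$, and the global optimum. They do not describe the stationary point reached by the scoring algorithm of [1]. For $w\ge2$ and $p/n<0.72$ we have bounds but not the exact threshold. The thresholds at higher rank and for Poisson data remain open.

## Appendix A. Proofs

### A.1 Preliminaries

**The factors.** C1 gives $\mathbb Ea_1^4\le3$. Whp all entries of $a$ and $b$ are at most $\log N$ in absolute value, $|a|^2=n+o(N)$, $|b|^2=p+o(N)$, and $\sum a_i^4,\sum b_j^4\le4N$. Except in Lemma A.2, we condition on such $a,b$. By C2, $\mu=\mathbb E(Y\mid a,b)$ satisfies

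$$\max|\mu_{ij}|\le CN^{-1/2}\log^2N,\qquad\|\mu\|_F^2\le CN,\qquad\|\mu-\sqrt w\,\eta^0\|_F=o(1).$$

**The SVD of $Y$.** Realize $y_{ijr}$ as $\operatorname{sign}(\mu_{ij}/\sqrt w+U_{ijr})$ with independent $U_{ijr}$ uniform on $[-1,1]$. Form $W$ from the signs of the $U_{ijr}$ as $Y$ is formed from the $y_{ijr}$. The entries of $Y-W-\mu$ are independent, centered and bounded, with variance $O(N^{-1/2}\log^2N)$. By the matrix Bernstein inequality [20], this matrix has operator norm $o_P(\sqrt N)$. The perturbation bounds of Weyl and Wedin then give (2) and (3) for $Y$.

**Condition C3.** For the normalized logit, $\ell(x)=x-\log\cosh x$. For the probit, $\ell(x)=\log\{2\Phi(\sqrt{\pi/2}\,x)\}$. In both cases $-\ell''$ equals $1$ at $0$ and decreases on $[0,\infty)$. For the probit it decreases on all of $\mathbb R$ [21].

For $x\ge c$, C3 reads $\ell(x)\le\log2$, which is true. On $[0,c]$, the function $x-x^2/(2c)-\ell(x)$ vanishes with its derivative at $0$, is first convex and then possibly concave, and is positive at $c$. It is therefore nonnegative. For $x<0$, the logit case follows from $\ell(x)=\ell(-x)+2x$ and the same identity for $\omega$. The probit case follows from $\ell(x)\le x-x^2/2\le c\,\omega(x/c)$.

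### A.2 Proof of Proposition 3.2

We may assume that all $z_j\ge0$. The function $\phi(U)$ inside the supremum is concave with $\phi(0)=0$, so $f_z$ is the sum of its suprema over the two half-lines. By symmetry it suffices to prove

$$\Gamma:=\mathbb E\sup_{U\ge0}\phi(U)=\int_0^\infty\mathbb E\,\phi'(U)_+\,dU\le\frac1{4\beta}.$$

We use induction on $k$. If $z_1=\dots=z_k=0$, then $\Gamma\le\mathbb E\xi_+^2/(2\beta)=1/(4\beta)$. Otherwise, rescale $U$ and relabel so that $z_1=1\ge z_2,\dots,z_k$. Let $\Gamma'\le1/(4\beta)$ be the value with $z_1$ removed.

**1) A recursion.** Put

$$S=\sum_ry_{1r},\qquad T=\sum_{j\ge2,\,r}y_{jr}z_j+z_0\xi,\qquad H(U)=w\sum_{j\ge2}z_j[z_jU]+\beta z_0^2U,$$

so that $\phi'(U)=S+T-w[U]-H(U)$. Put also

$$\sigma^2=w\sum_{j\ge2}z_j^2,\qquad\tau^2=\mathbb ET^2=\sigma^2+z_0^2,\qquad h=\sigma^2+\beta z_0^2=\beta\tau^2+(1-\beta)\sigma^2\le\tau^2.$$

Then $H(U)=hU$ on $[0,1]$. With $\pi(x)=\mathbb E(T-x)_+$ and $q=2^{-w}$, define

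$$D=\int_0^1\pi(hU)\,dU,\qquad R=\int_1^\infty\pi(H(U)+2)\,dU.$$

The part of $\Gamma$ from $U\le1$ equals

$$\frac{\mathbb E(S+T)_+^2-\mathbb E(S+T-w-h)_+^2}{2(w+h)}.$$

By symmetry, $\mathbb E(S+T)_+^2=(w+\tau^2)/2$. Since $S=w$ with probability $q$, the second expectation is at least $q\,\mathbb E(T-h)_+^2=q(\tau^2/2-2hD)$. If $S\ne w$ then $S\le w-2$, so the part from $U\ge1$ is at most $q(\Gamma'-D)+(1-q)R$. Adding the two parts,

$$\Gamma\le q\Gamma'+\frac{w+(1-q)\tau^2-4qwD}{4(w+h)}+(1-q)R.$$

Substitute $\beta\tau^2=h-(1-\beta)\sigma^2$. We get $\Gamma\le1/(4\beta)$ provided that

$$(1-q)(w+h)R\le\frac w4\Big(\frac{1-q}\beta-1\Big)+\frac{(1-q)(1-\beta)\sigma^2}{4\beta}+qwD.$$

It is therefore enough to prove

$$\begin{aligned}(1+h)R&\le\sigma^2/4+D&&(w=1),\\ 3(1+h/2)R&\le D&&(w=2),\\ (1+h/3)R&\le1/24&&(w\ge3).\end{aligned}\tag{8}$$

If $\tau=0$ then $R=0$, so assume $\tau>0$.

**2) Lower bounds on $D$.** Since $\mathbb Ee^{tT}\le e^{t^2\tau^2/2}$, we have $\mathbb ET^4\le3\tau^4$. Hölder's inequality gives $\pi(0)=\mathbb E|T|/2\ge\tau/\sqrt{12}$. By symmetry, $\pi(x)\ge(\tau/\sqrt{12}-x/2)_+$ for $x\ge0$. Integrating,

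$$D\ge\frac{\tau^2}{12h}\quad\text{if }h\ge\frac\tau{\sqrt3},\qquad D\ge\frac\tau7\quad\text{otherwise.}\tag{9}$$

In particular, $D\ge\min\{\tau/7,1/12\}$.

**3) Upper bounds on $R$.** Let $U\ge1$, $Z=T-H(U)$ and $0<t\le U$. Then

$$\log\mathbb Ee^{tZ}\le w\sum_{j\ge2}\{\log\cosh(tz_j)-tz_j[z_jU]\}+z_0^2t(t/2-\beta U).$$

Each term of the sum is nonpositive, because $\log\cosh x\le x[x]$. At $t=U$ it is at most $-z_j^2/2$, because $x[x]-\log\cosh x$ increases on $[0,\infty)$. So $\mathbb Ee^{UZ}\le\delta$, where $\delta=1$ if $w=1$ and $\delta=e^{-h/3}$ if $w\ge2$.

The bound $x_+\le e^{tx-1}/t$ at $t=U$ gives

$$R\le\delta\int_1^\infty e^{-2U-1}dU\le\delta/40.\tag{10}$$

Next, $(Z-2)_+\le T_+^2\mathbf 1\{Z>2\}/8$ and $P(Z>2)\le e^{-2U}$. By Cauchy–Schwarz,

$$R\le\frac{\sqrt{3/2}}8\,\tau^2\int_1^\infty e^{-U}dU\le\tau^2/17.\tag{11}$$

Finally, if $w=1$, take $t=U/2$ and use $U^2\ge2U-1$:

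$$R\le\frac2e\int_1^\infty e^{-U-z_0^2U^2/8}\,dU\le\frac{2e^{-2-z_0^2/8}}{1+z_0^2/4}.\tag{12}$$

**4) Verification of (8).** For $w\ge3$, (10) suffices. Let $w\le2$.

If $\tau\le7/12$, then $h<0.35$, and (11) gives $3(1+h/2)R\le0.13\,\tau\le D$. This covers both $w=1$ and $w=2$.

If $\tau>7/12$, then $D\ge1/12$. For $w=2$, the function $(1+h/2)e^{-h/3}$ is largest at $h=1$, so $3(1+h/2)R\le\frac9{80}e^{-1/3}<\frac1{12}$. For $w=1$ and $h\le1$, we have $(1+h)R\le1/20$.

There remains $w=1$ with $h\ge1$. Here $\tau^2=2h-\sigma^2\le3h^2$, so (9) gives $\sigma^2/4+D\ge(1+\sigma^2)/6$. Also $1+h\le(1+\sigma^2)(1+z_0^2/2)$. It suffices to show that $(1+z_0^2/2)R\le1/6$. For $z_0^2\le10$, (10) gives the bound $6/40$. For $z_0^2\ge10$, (12) gives the bound $4e^{-13/4}<1/6$. ∎

### A.3 Proof of Lemma 3.1

Put $\zeta_{ij}=[\eta_{ij}/c]$. By C3 and the monotonicity of $\omega$, $\ell(y\eta_{ij})\le c(y\zeta_{ij}-\zeta_{ij}^2/2)$ for $y=\pm1$. For a fixed $\zeta\in[-1,1]$ and a sign $y$ with mean $m$, Hoeffding's lemma gives

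$$\mathbb E\exp\{\tfrac12(y\zeta-\tfrac38\zeta^2)\}\le e^{m\zeta/2-\zeta^2/16}\le e^{m^2}.$$

Consider the whole matrix or a fixed $k\times k$ block, and let $M$ be its number of rows plus columns. The sum of $m^2$ over its trials is at most $CM$.

Round each $\zeta_{ij}$ to a grid of mesh $N^{-2}$, which changes the relevant sums by $O(1)$. The rounded block is determined by the signs of at most $3N^4$ quadratic polynomials in the $M$ coordinates of $(\Lambda,V)$. A family of $M'\ge M$ such polynomials has at most $(CM'/M)^M$ sign patterns [18]. So there are at most $e^{CM\log N}$ rounded blocks.

By Markov's inequality and a union bound, with probability at least $1-N^{-2M}$ the gain of every rank-one $\eta$ on the block is at most

$$CM\log N-\frac{cw}8\sum\zeta_{ij}^2.$$

Whp this holds for the whole matrix and for all the at most $N^{2k}$ blocks of size $k\times k$. Hence the gain on $I\times J$ is at most $Ck\log N=o(N)$. Also, $\mathcal G(\eta)\ge0$ forces $\sum_{ij}\zeta_{ij}^2\le CN\log N$.

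In absolute value, each of the $k^2$ entries of $\eta$ on $I\times J$ dominates every entry on $I^c\times J^c$. The latter entries are therefore $O(N^{-0.4}\sqrt{\log N})$. They are not clipped, so $t^2\le CN\log N$. Thus $(t,u,v)\in\mathcal S_{IJ}$, and (4) completes the proof. ∎

### A.4 Proof of Proposition 3.3

We need four lemmas. Let $[x]_N$ be $x$ clipped to $[-N,N]$.

**Lemma A.1.** There is a set $\mathcal Z\subset\mathbb R^{k+1}$ with at most $e^{Ck\log N}$ elements and the following property. For each $z$ there is $z'\in\mathcal Z$ such that, for each $U$, some $U'$ satisfies $|[z_jU]_N-[z_j'U']_N|\le N^{-3}$ for all $j$.

*Proof.* Keep the signs, the zeros and the order of magnitudes of $z$. Write its nonzero magnitudes as $x_1\ge x_2\ge\cdots$. Set $x_1'=1$, and let $x_l'/x_{l+1}'$ be $\min\{x_l/x_{l+1},N^6\}$ rounded up to a power of $1+N^{-6}$. This leaves at most $e^{Ck\log N}$ choices.

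By symmetry take $U>0$. If $x_1U<N^{-3}$, put $U'=0$. Otherwise let $l$ be the last index with $x_lU\ge N^{-3}$, and choose $U'$ so that $x_l'U'=\min\{x_lU,N\}$.

For $j>l$, both $x_jU$ and $x_j'U'$ are at most $N^{-3}$. For $j\le l$, both are at least $N$ if $x_lU\ge N$ or if a ratio between $j$ and $l$ was capped. In the remaining case they agree up to a factor $1+2N^{-5}$. ∎

Let $\gamma\in\mathbb R^n$ and $\gamma'\in\mathbb R^p$ be standard Gaussian vectors, independent of each other and of the data.

**Lemma A.2.** Whp, for all $I$, $J$ and all unit vectors $u,v$,

$$\begin{aligned}2A_J(u)&\le d\{n-(\gamma^\top u)^2-(a^\top u)^2\}+CN^{0.99},\\ 2B_I(v)&\le d\{p-(\gamma'^\top v)^2-(b^\top v)^2\}+CN^{0.99}.\end{aligned}$$

*Proof.* We treat $A_J$. Fix $J$, $z\in\mathcal Z$ and an angle $\varphi\in N^{-1}\mathbb Z\cap[0,2\pi]$, and put $\xi=\gamma\cos\varphi+a\sin\varphi$. Let $f_{z,i}$ be the variable $f_z$ formed from $\xi_i$ and the trials of row $i$ in the columns $J$.

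First suppose that these trials are fair signs independent of $a,b,\gamma$. The $f_{z,i}$ are then i.i.d., with mean at most $1/(2\beta)$ by Proposition 3.2. Since $\chi\ge\log\cosh$, we have $0\le f_{z,i}\le\xi_i^2+\mathcal I$, where $\mathcal I$ is the Cramér transform of the weighted sum of signs, evaluated at that sum. Chernoff's bound gives $P(\mathcal I>x)\le2e^{-x}$. By Bernstein's inequality [19],

$$\sum_if_{z,i}\le\frac n{2\beta}+N^{0.99}\tag{13}$$

fails with probability at most $e^{-N^{0.98}/C}$.

Now restrict to the event that all entries of $a,b,\gamma$ are at most $\log N$ in absolute value. On it, the likelihood ratio of the true law of these trials to the fair law has second moment at most $e^{Ck\log^4N}$. By Cauchy–Schwarz and a union bound, (13) holds whp for all $J$, $\varphi$ and $z\in\mathcal Z$.

Take any $z$, and any $U$ at which the objective defining $f_{z,i}$ is nonnegative. Then $|z_0U|<N-1$ and all $y_{ijr}z_jU>-N+1$. Indeed, a violation would contribute at most $-2N+3$, while the other terms total $O(k)$. As $\omega$ is 2-Lipschitz and constant on $[1,\infty)$, Lemma A.1 gives $f_{z,i}\le f_{z',i}+1/N$. So (13) holds for all $z$, at the cost of adding $1$.

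Choose $U=u_i$ in row $i$ and $z_0=\xi^\top u/\beta$, and maximize over the other $z_j$. This gives

$$\frac{A_J(u)}c+\frac{(\xi^\top u)^2}{2\beta}\le\frac n{2\beta}+N^{0.99}+1.$$

Finally, some grid angle has $(\xi^\top u)^2\ge(\gamma^\top u)^2+(a^\top u)^2-1$. ∎

**Lemma A.3.** Let $\mathcal S'\subset\mathcal S$ be nonempty, let $\psi$ be a fixed bounded function on it, and put $Z(M)=\sup_{\mathcal S'}\{t\,u^\top Mv+\psi(t,u,v)\}$. If $G$ has i.i.d. standard Gaussian entries, then, uniformly in $\mathcal S'$ and $\psi$,

$$P\big(|Z(Y)-\mathbb EZ(\mu+G)|>N^{0.99}\big)\le e^{-N^{0.95}}.$$

*Proof.* Partition the matrices $tuv^\top$ into $e^{CN\log N}$ cells of Frobenius diameter at most $N^{-2}$. Keep one representative of each nonempty cell, with the supremum of $\psi$ over that cell. This changes both expectations by $O(1)$.

Replace the maximum by the log-sum-exp function at inverse temperature $N^{0.05}$, at a cost of $O(N^{0.95}\log N)$. The second and third derivatives of this function in any one entry are at most $N^{0.05}\varepsilon^2$ and $8N^{0.1}\varepsilon^3$.

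The variables $Y_{ij}$ and $\mu_{ij}+G_{ij}$ have equal means and bounded third moments, and their variances differ by at most $\mu_{ij}^2$. Exchanging them one at a time costs

$$O\big(N^{0.05}\varepsilon^2\|\mu\|_F^2+N^{2.1}\varepsilon^3\big)=O(N^{0.93}).$$

Finally, $Z$ is convex and $t_N$-Lipschitz, and the entries of $Y$ are bounded. Talagrand's inequality [19] bounds the probability that $Z(Y)$ deviates from its mean by $N^{0.99}/2$ by $Ce^{-N^{0.97}/C}$. ∎

**Lemma A.4.** Let $\lambda'\ge\lambda_{\rm svd}$ and $\kappa^2\le\lambda'/(\alpha\bar\alpha)$. For real $e_i,f_i$, put $R_i=e_i^2+f_i^2$ and $\rho=R_1+R_2$. If $R_1\le\alpha$ and $R_2\le\bar\alpha$, then

$$\Sigma^2:=(e_1+e_2+\kappa f_1f_2)^2\le s(\lambda')-\nu(\lambda')(1-\rho).$$

*Proof.* Write $s=s(\lambda')$, $\nu=\nu(\lambda')$, $m=\nu-1$ and $x_0=\lambda'/(\alpha\bar\alpha)$. For any $x\ge x_0$, two applications of Cauchy–Schwarz give

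$$|\Sigma|\le|e_2|+\sqrt{xR_1}\sqrt{1/x+f_2^2}\le\sqrt{(1+xR_1)(R_2+1/x)}.$$

Hence $\Sigma^2-\nu\rho\le xR_1R_2+1/x-m\rho$. We must bound this by $s-\nu$.

If $x_0^2R_1R_2\le1$, minimizing over $x$ gives $2\sqrt{R_1R_2}-m\rho$. When $\lambda'\ge\alpha$ we have $m\ge1$, so this is at most $0=s-\nu$. When $\lambda'<\alpha$ we have $m=\lambda'/\alpha<1$. Then $2\sqrt{R_1R_2}\le mR_1+R_2/m$ bounds it by $(1/m-m)\bar\alpha=s-\nu$.

If $x_0^2R_1R_2\ge1$, take $x=x_0$. The bound is affine in each $R_i$. Its maximum is therefore attained on the hyperbola $x_0^2R_1R_2=1$, which we have treated, or at $(\alpha,\bar\alpha)$, where it equals $s-\nu$. ∎

*Proof of the proposition.* By Markov's inequality, whp the data are such that the bounds of Lemma A.2 hold with conditional probability greater than $1/2$ over $(\gamma,\gamma')$. This gives (5).

Fix $I$ and $J$. On $\mathcal S_{IJ}$, the function $\psi=\theta(A_J+B_I)-t^2/2$ does not depend on the trials in $I^c\times J^c$, while $u^\top Yv$ depends only on them. Apply Lemma A.3 conditionally on the other trials, and take a union bound over $I$ and $J$. Whp, the left side of (6) is at most

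$$\mathbb E_G\sup_{\mathcal S_{IJ}}\{t\,u^\top(\mu+G)v+\psi\}+N^{0.99}.$$

We use the Sudakov–Fernique inequality [17]: of two Gaussian processes with equal means, the one with larger increments has the larger expected supremum. The squared increment of $t(\gamma^\top u+\gamma'^\top v)$ exceeds that of $t\,u^\top Gv$ by

$$(t-\tilde t)^2+2t\tilde t\,(1-u^\top\tilde u)(1-v^\top\tilde v)\ge0.$$

So the expectation is at most $\mathbb E_{\gamma,\gamma'}Z'$, where

$$Z'=\sup_{\mathcal S_{IJ}}\{t(\gamma^\top u+\gamma'^\top v+u^\top\mu v)+\psi\}.$$

Suppose that the bounds of Lemma A.2 hold, and put

$$(e_1,f_1,e_2,f_2)=N^{-1/2}(\gamma^\top u,\ a^\top u,\ \gamma'^\top v,\ b^\top v),\qquad\kappa^2=\lambda/(\alpha\bar\alpha).$$

Since $A_J,B_I\ge0$, we have $R_1\le\alpha+o(1)$ and $R_2\le\bar\alpha+o(1)$. Moreover,

$$2\theta(A_J+B_I)\le\nu(\lambda')N(1-\rho)+o(N),\qquad u^\top\mu v=\sqrt N\{\kappa f_1f_2+o(1)\}.$$

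Maximizing over $t$ and applying Lemma A.4, with continuity to absorb the $o(1)$ terms, gives $2Z'\le s(\lambda')N+o(N)$.

This bounds the conditional median of $Z'$. As $Z'$ is $\sqrt2\,t_N$-Lipschitz in $(\gamma,\gamma')$, its mean differs from its median by $O(t_N)=o(N)$. ∎

### A.5 Proof of Proposition 3.4

**A delocalized fit.** The law of $\sqrt w\,\eta^0+G$ is invariant under left rotations that fix $a$. Its leading left singular vector is therefore a combination of $a/|a|$ and a uniform unit vector orthogonal to $a$. Whp its entries are $O(N^{-1/2}\log N)$, and the same holds on the right. So whp its leading singular triple lies in $\mathcal S$.

Take $\mathcal S'=\mathcal S$ and $\psi=-t^2/2$ in Lemma A.3. Then $Z\ge0$, and (2) gives $\mathbb EZ(\mu+G)\ge s(\lambda)N/2-o(N)$. The lemma and (4) give the first bound.

**A localized fit.** Fix $K$. Whp there are $K$ rows whose trials in the first $K$ columns are all positive. Choose the first $K$ such rows and relabel them $1,\dots,K$. This choice does not involve the other columns.

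For $i>K$, let $L_i\in\{0,\dots,K\}$ be the largest $l$ such that all trials in the entries $(i,1),\dots,(i,l)$ have a common sign $\epsilon_i$. Take $\epsilon_i=1$ if $L_i=0$. Define $L_j'$ and $\epsilon_j'$ in the same way for columns $j>K$. For $M>1$, set

$$\Lambda_l=V_l=M^{2(K+1-l)}\quad(l\le K),$$

$$\Lambda_i=\epsilon_iM^{-2(K-L_i)-1},\qquad V_j=\epsilon_j'M^{-2(K-L_j')-1}\quad(i,j>K).$$

For $i>K\ge j$ we have $\Lambda_iV_j=\epsilon_iM^{2(L_i-j)+1}$, and similarly for $j>K\ge i$. As $M\to\infty$, the corner and all the runs are fitted perfectly, and every other entry tends to $0$. Hence

$$\Delta\ge2w\log2\,\Big(\sum_iL_i+\sum_jL_j'\Big).$$

All success probabilities are $1/2+o(1)$. By the law of large numbers, the sum in parentheses is $N\sum_{l\le K}2^{1-wl}+o_P(N)$. Letting $K\to\infty$ gives $\Delta/N\ge4w\log2/(2^w-1)-o_P(1)$. This constant equals $d$ for $w=1,2$. ∎

### A.6 Proof of Theorems 4.1 and 4.2

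Write $A=A_J(u)$, $B=B_I(v)$ and $Q(t)=Q(t,u,v)$ for the decomposition of a fit. By Lemma 3.1,

$$\mathcal G\le A+B+Q(t)+o(N).\tag{14}$$

All estimates below hold in probability.

**1) Below the threshold.** Let $w=1$ and $\lambda<\lambda_{\rm dmf}$. Take $\lambda'=\max\{\lambda,\alpha\}$, so that $s(\lambda')=\nu(\lambda')=\theta d$ with $\theta<1$. By (5) and (6),

$$A+B\le dN/2+o(N),\qquad\theta(A+B)+Q(t)\le\theta dN/2+o(N).$$

Add $1-\theta$ times the first inequality to the second. With (14) and Proposition 3.4, this gives $\Delta/N\to d$.

For a DMF fit, both inequalities must be tight up to $o(N)$. So $A+B=dN/2+o(N)$ and $Q(t)=o(N)$. Applying (6) to $(t/2,u,v)$ gives $Q(t/2)\le o(N)$. Since $Q(t/2)=Q(t)/2+t^2/8$, we conclude that $t=o(\sqrt N)$.

Lemma 3.1 and (5) now give $\mathcal G_{\rm row}\ge dp/2-o(N)$. On the other hand, C3 implies $\ell(x)\le x$, so $\mathcal G_{\rm row}\le\sigma_1(Y)|\hat\Lambda_I||\hat V_{J^c}|$. Thus $|\hat\Lambda_I||\hat V_{J^c}|\ge\sqrt N/C$, and

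$$\frac{|\hat\Lambda_{I^c}|}{|\hat\Lambda_I|}=\frac t{|\hat\Lambda_I||\hat V_{J^c}|}\to0.$$

As $|a_I|^2\le k\log^2N=o(N)$, we get $\cos(\hat\Lambda,a)\to0$. The argument for $\hat V$ is the same.

**2) At the threshold.** If $w=1$ and $\lambda=\lambda_{\rm dmf}$, take $\lambda'=\lambda$. Then $\theta=1$, and (6), (14) and Proposition 3.4 give $\Delta/N\to d$.

**3) Above the threshold.** Suppose that $w=1$ and $\lambda>\lambda_{\rm dmf}$, or that $w\ge2$ and (7) holds. In both cases $\lambda>\lambda_{\rm svd}$ and $\nu(\lambda)>d$. Take $\lambda'=\lambda$, so that $\theta>1$. Since $A,B\ge0$, the bounds (6) and (14) and Proposition 3.4 give $\Delta/N\to s(\lambda)$. For a DMF fit they also give

$$A+B=o(N),\qquad Q(t)=s(\lambda)N/2+o(N),\qquad\mathcal G_{\rm col},\ \mathcal G_{\rm row}\ge-o(N).$$

Now $2Q(t)=(u^\top Yv)^2-(t-u^\top Yv)^2$. By (2), both $t$ and $u^\top Yv$ equal $\sigma_1+o(\sqrt N)$. The gap between $\sigma_1$ and $\sigma_2$ then forces $(u,v)=\pm(u_1,v_1)+o(1)$. So $\|tuv^\top-\sqrt w\,\eta_{\rm svd}\|_F=o(\sqrt N)$.

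It remains to control the heavy blocks, and we use two facts about $u$. First, $Y^\top u=\sigma_1v+o(\sqrt N)$ and $v_J=0$, so $|(Y^\top u)_J|=o(\sqrt N)$.

Second, (3) gives $|a^\top u|\ge4\delta_0\sqrt N$ for some constant $\delta_0\in(0,1)$. Let $E=\{i:|u_i|\ge\delta_0/\sqrt N\}$. The indices outside $E$ contribute at most $2\delta_0\sqrt N$ to $|a^\top u|$. Hence $2\delta_0\sqrt N\le|a_E|\le(4N\,\#E)^{1/4}$, and so $\#E\ge N/C$.

Consider the concave function

$$\Psi(z)=\sum_{i}\sum_{j\in J}\sum_r\omega(y_{ijr}u_iz_j)=\sqrt w\,z^\top(Y^\top u)_J-w\sum_i\sum_{j\in J}\chi(u_iz_j).$$

Fix $\delta\in(0,1)$. On the sphere $|z|=\delta\sqrt N$, the first term is $o(N)$. For $i\in E$ we have $\chi(u_iz_j)\ge\delta_0^2z_j^2/(2N)$. So $\Psi\le-\delta^2N/C$ on this sphere. By concavity and $\Psi(0)=0$, the same bound holds outside it.

At $z=|\hat\Lambda_{I^c}|\hat V_J/c$, however, $c\Psi(z)\ge\mathcal G_{\rm col}\ge-o(N)$. As $\delta$ is arbitrary, $|\hat\Lambda_{I^c}||\hat V_J|=o(\sqrt N)$. Likewise $|\hat\Lambda_I||\hat V_{J^c}|=o(\sqrt N)$.

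The corner has norm $|\hat\Lambda_I||\hat V_J|$, which is the product of these two quantities divided by $t/\sqrt w$. It is therefore also $o(\sqrt N)$. This proves $\|\hat\eta-\eta_{\rm svd}\|_F=o_P(\sqrt N)$.

The last claim of Theorem 4.2 follows from $(\frac83\log2-1)^2<0.72$. ∎
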